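# Online Collaborative Filtering: The Price of Not Knowing Whom to Trust

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the model of Awerbuch and Hayes, $n$ players choose among $m$ options in each of $T$ rounds, and an unknown set of $h$ honest players face identical costs. Assuming publicly verifiable coins, they bound the expected dynamic regret per honest player by $O(mT/h+m^2\log^2 n)$.

We reduce the second term to $O(m\log_m(en/h))$ and remove the assumption on the coins. When a constant fraction of the players is honest, we reduce it to $O(\log^3 m)$. A lower bound shows that our results determine the minimax regret within a factor $O(\log^3m)$ for all parameters. They determine it within a constant when $m$ is bounded, or when the honest players are outnumbered at least $m$ to one.

These algorithms take exponential time. In polynomial time we obtain a bound that is nearly linear in $m$ and, for bounded $m$, the bound $O(T/h+\log(2n/h))$.

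**Keywords:** Collaborative filtering, dynamic regret, Byzantine agents, bandit feedback

## 1. INTRODUCTION

Suppose that a group of people must each pick one of several services every day, and that the services which work change from day to day. If the group members know one another, a few can search and the rest can copy them. If they are scattered in a crowd of strangers, some of them malicious, they must also learn whose reports to believe. We ask how much this second task costs.

Awerbuch and Hayes [3] showed that the cost need not grow with time. Beyond the unavoidable cost of searching, each honest player makes $O(m^2\log^2n)$ mistakes. In their algorithm, each player learns whom to trust by personally catching liars.

The true cost is much smaller, because the honest players can share the work of learning whom to trust before they have identified one another. In a large population with $k\ge1$ dishonest players per honest player, the cost per honest player is of order $k$ when $k\le m$, and of order $m\log_mk$ when $k\ge m$. It does not otherwise depend on the size of the population.

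## 2. PROBLEM DEFINITION

There are $n\ge2$ players, $m\ge2$ options and $T$ rounds. A fixed, unknown set $S$ of $h\ge1$ players is *honest*. The other $f=n-h$ players are controlled by an adversary.

At the start of round $t$, the adversary fixes a hidden cost vector $c_t\in\{0,1\}^m$, which may depend on the past. Option $a$ is *good* if $c_t(a)=0$ and *bad* otherwise. A round may have any number of good options, including none.

The players then move one at a time. Each publishes an option and a reported cost. An honest player follows the algorithm and reports truthfully. A dishonest player may publish any option and either cost. In particular, we do not require the verifiable coins of [3].

**Definition 2.1.** If player $i$ chooses $a_{i,t}$ in round $t$, the *total dynamic regret* is
$$R=\sum_{t=1}^T\sum_{i\in S}\Big(c_t(a_{i,t})-\min_a c_t(a)\Big).$$

The regret per honest player is $R/h$, and always $R\le hT$. In this notation, the main theorem of [3] is
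$$\mathbb E R=O(mT+hm^2\log^2n).$$

To see where $m^2$ comes from, suppose that a liar and an honest player both choose at random, and that the liar calls the only good option bad. The lie is caught only if both players pick that option. Our main result avoids waiting for such coincidences.

**Theorem 2.1.** *Algorithms A, B and C of Section 4 satisfy, respectively,*

- *(a)* $\ \mathbb ER\le 4mT+2hm\log_m(e^2n/h)$,
- *(b)* $\ \mathbb ER\le 3m^2T+8f$,
- *(c)* $\ \mathbb ER=O(mT+f\log^3m)$.

*They need not know $h$ or $T$, and the adversary may choose the order of play adaptively.*

Part (a) improves the bound of [3] for all parameters: the second term is smaller by a factor $\Omega(m\log m\log n)$. To state the lower bound, put
$$\Psi=\begin{cases}f&\text{if } f\le mh,\\ hm\log_m(f/h)&\text{if } f>mh,\end{cases}\qquad\quad \Phi=\min\{hT,\ mT+\Psi\}.$$

**Theorem 2.2.** *For all $n,h,m,T$, every algorithm has $\mathbb ER=\Omega(\Phi)$ on some instance. This holds even if the parameters are known, the order and the costs are fixed in advance, and all coins are verifiable.*

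**Corollary 2.3.** *The minimax expected regret is $\Omega(\Phi)$ and $O(\Phi\log^3m)$. It is $\Theta(\Phi)$ if $m$ is bounded, or $f\ge mh$, or $f\ge m^2T$, or $f\log^3m\le mT$.*

Indeed, use (a) when $f\ge mh$, and (b) or (c) otherwise.

Algorithms A, B and C maintain exponentially many weights. With a fixed order of play, as in [3], we also have efficient algorithms.

**Theorem 2.4.** *Suppose the players move in the order $1,\dots,n$ in every round. Algorithm D, which knows $T$, and Algorithm E use $\mathrm{poly}(n,m,T)$ arithmetic operations and satisfy, respectively,*

- *(a)* $\ \mathbb ER=O\big(m\log m\,\log(nT)\,(h+T\log n)\big)$,
- *(b)* $\ \mathbb ER=O\big(mT+hm^3\log(2n/h)\big)$.

**Remark:** Theorem 2.4(a) replaces $m^2$ by $m$ at the price of logarithmic factors, including on the term $mT$. Theorem 2.4(b) is optimal up to a constant when $m$ is bounded and $f\ge h$. We leave open whether the factor $\log^3m$ in Corollary 2.3 can be removed, and whether Theorem 2.1 can be attained in polynomial time.

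## 3. COMPARISON WITH EXISTING WORK

The closest work is [3], which builds on [5]. We know of no later improvement of its bound.

**Collaborative learning.** Awerbuch and Kleinberg [4] compete with a static choice of option. Christiano treats accept-or-reject decisions [7] and expert advice with full feedback [8]. His bounds allow noisy payoffs, and grow polynomially with the total number of moves. The idea of keeping a specialist [11] for each possible set of honest players is from [8]. We use it in Algorithms A and C.

**A single learner.** Filmus, Hanneke, Mehalel and Moran [10] consider bandit feedback with $m$ labels, exactly one of them correct, and $N\ge m$ experts, one of them perfect. They show that the optimal mistake bound is $\Theta(m\log_mN)$. Algorithm A obtains the same rate of learning with any number of good options. The phases in our lower bound follow the single-learner constructions of [9, 10].

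**Other borrowed tools.** Rationing positive reports, as Algorithm C does, appears in [6]. Our voting rule uses importance weighting [2] with small probabilities truncated [1]. The forecasts in Algorithm D are weighted averages as in [12]. The update in Algorithm E resembles Winnow [13] and DSybil [14].

## 4. ALGORITHMS

All weights below are functions of the published record, so every player can compute them. When weight is *given* to a family of hypotheses, its members share it in proportion to their current weights. An update is skipped if it is undefined, or if the published option is one that the rule could not have chosen.

### 4.1 Guessing the first good option

Let $J_t$ be the least good option in round $t$, with $J_t=m+1$ if there is none. A hypothesis of Algorithm A is a tuple $(U,j_1,\dots,j_t)$, which guesses $(S,J_1,\dots,J_t)$. Initially the sets $U$ are weighted by a probability distribution $\pi$. Unless stated otherwise, for nonempty $U$,
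$$\pi(U)=\Big[|U|\,(|U|+1)\tbinom n{|U|}\Big]^{-1}.$$

> **Algorithm A.** At the start of each round, split every hypothesis into its $m+1$ extensions, with equal weights.
>
> On a move of player $i$, consider only the hypotheses with $i\in U$. Let $p_j$ be the fraction of their weight with $j_t=j$.
>
> 1. If $p_a\ge m^{-1/2}$ for some $a\le m$, choose the least such $a$. If it is reported bad, those with $j_t=a$ give their weight to those with $j_t\ne a$.
> 2. Otherwise choose $a$ uniformly. If it is reported good, those with $j_t>a$ give their weight to those with $j_t=a$. If it is reported bad, those with $j_t=a$ give their weight to those with $j_t>a$.

### 4.2 Charging each liar once

A hypothesis of Algorithm B guesses all the cost vectors so far, and ignores any player who has contradicted it. We start with the empty hypothesis, of weight 1.

> **Algorithm B.** At the start of each round, split every hypothesis into its $2^m$ extensions, with equal weights.
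>
> On a move of player $i$, consider only the hypotheses that agree with all earlier reports of $i$. Let $p_a$ be the fraction of their weight under which $a$ is now good. Let $q_a$ be the fraction under which $a$ is the least good option.
>
> 1. If some $p_a\ge1/2$, choose the least such $a$. Otherwise choose each $a$ with probability at least $(q_a+1/m)/2$.
> 2. Those contradicted by the report give up a $1/m$ fraction of their weight. After a report of "bad", it goes to those under which $a$ is bad. After a report of "good", it goes to those under which $a$ is the least good option.

### 4.3 Rationing recommendations

Algorithms C and D share a subroutine. Its input is a weighted family of *advisors*, each of which either *names* an option or is *silent*. At most $K$ distinct options are named. Let $q_a$ be the fraction of the weight naming $a$.

> **Vote$(K)$.**
>
> 1. If at most half the weight is silent, *follow*: choose among the options with $q_a\ge1/(4K)$, with probability proportional to $q_a$. A report of "bad" is a *miss*. On a miss at $a$, multiply the weights of the advisors naming $a$ by $1-1/(8Kq_a)$.
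> 2. Otherwise, *search*: choose from a given search distribution. A report of "good" is a *find*. On a find, halve the weights of the silent advisors.
> 3. Rescale the family to its previous total weight.

In Algorithm C, every find places a *post*, consisting of the player and the option, on top of a common stack. The stack is emptied after each round, and its top post has *depth* 1. Set
$$L=\lceil\log_2m\rceil,\qquad \beta=\lceil16\ln m\rceil,\qquad K_\ell=32\cdot2^\ell,\qquad H_m=\sum_{d=1}^m 1/d.$$

A player who has made $x$ posts since the game began is at *level* $\lfloor x/\beta\rfloor$. Each level $\ell\in\{0,\dots,L\}$ keeps its own weights on the sets $U$ of players. Initially these are the probabilities obtained by including each player independently with probability $\lambda_\ell$, where $\lambda_0=e^{-1/512}$ and $\lambda_\ell=1/m$ for $\ell\ge1$.

> **Algorithm C.** Let player $i$ be at level $\ell$.
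>
> 1. If $\ell<L$, run Vote$(K_\ell)$. The advisors are the sets $U\ni i$, with their level-$\ell$ weights.
>    - Advisor $U$ names the option in the latest post made at level $\ell$ by a member of $U$, provided that post is on the stack at depth at most $K_\ell$. Otherwise $U$ is silent.
>    - To search, with probability $1/2$ choose uniformly. Otherwise draw $d\in\{1,\dots,m\}$ with probability $1/(dH_m)$ and choose the option at depth $d$, or option 1 if there is none.
> 2. If $\ell=L$, use one shared copy of Algorithm A, whose prior is the level-$L$ distribution and which sees only level-$L$ moves. Make no post.

The dishonest players have a limited supply of posts, so they can rarely bury an honest post deeply. As a result, few honest players reach the high levels, where learning is expensive.

### 4.4 Efficient algorithms

Arrange the options as the leaves of a binary tree of height $L$ with $2m-1$ nodes. Identify each node with the set of options below it. In Algorithm D, a few players are recruited to assemble the cost vector along this tree. Each of them has to identify only two reliable predecessors.

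For each player $j$, node $v$ and starting round $\tau$, define a *forecast* $y^{j,v,\tau}_t\in[0,1]^v$ for rounds $t\ge\tau$.

- If $v=\{a\}$, the forecast is the cost reported by $j$ if $j$ chose $a$ in round $t$, and 1 otherwise.
- If $v$ has children $v',v''$, each pair $j',j''<j$ offers the concatenation of $y_t^{j',v',\tau}$ and $y_t^{j'',v'',\tau}$. The forecast is the weighted average of these offers. A pair has weight $e^{-z/2}$, where $z$ is its total squared error on those reports of $j$ in rounds $\tau,\dots,t-1$ that concern options in $v$. For $j=1$, the forecast is all ones.

> **Algorithm D.** Every player $i$ starts as a *voter*.
>
> 1. A voter runs Vote$(m)$ with uniform search and its own weights, initially uniform. One advisor is always silent. The others are the triples $(j,j',\tau)$ with $j,j'<i$ and $1\le\tau\le T+1$.
>    - In rounds $t<\tau$, the triple *copies* $j$. It names the option chosen by $j$ if the voting rule of $j$, simulated from the record, says to follow. Otherwise it is silent.
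>    - In rounds $t\ge\tau$, it names the least $a$ with $y_t^{j',\mathrm{root},\tau}(a)\le1/2$. It is silent if there is none.
> 2. After each find, with probability $\min\{1,m/T\}$, the voter becomes a *worker* at a uniformly random node $v$. In every later round it chooses uniformly from $v$.

In Algorithm E, a player tries to identify only its nearest honest predecessor. Player $i$ keeps a probability distribution on $j\in\{0,\dots,i-1\}$, initially proportional to $1/((i-j)(i-j+1))$. Advisor $j$ names the option that player $j$ reported good in this round, if any. Advisor 0 is always silent. Put $\eta=1/(8m)$.

> **Algorithm E.**
>
> 1. If the non-silent weight is at least $\eta$, choose the option named by the most weight. If it is bad, delete the advisors naming it.
> 2. Otherwise choose uniformly. If the option is good, multiply the weight of every non-silent advisor by $1+\eta$.
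> 3. Normalize the weights.

Algorithms D and E maintain only polynomially many quantities, which gives the running times in Theorem 2.4.

## 5. ANALYSIS OF THE ALGORITHMS

**Notation 5.1.** The *gain* of a hypothesis or advisor on a move is the natural logarithm of the factor by which its weight changes. Probabilities and expectations for a single move are conditional on the past, including the current cost vector. We write $g_t$ for the number of good options in round $t$.

In each system of weights, the total weight stays equal to 1. All our upper bounds on gains come from this fact.

### 5.1 Algorithms A and B

**Lemma 5.1.** *Suppose Algorithm A, with prior $\pi$ and $\pi(S)>0$, is run on some of the moves, each selected on the basis of the past. Let $N$ be the set of players who make these moves, and let $R'$ be the honest regret on them. Then*
$$\mathbb ER'\le\frac{2m}{\ln m}\ \mathbb E\left[T\ln(m+1)+\ln\frac1{\pi\{U:U\cap N=S\cap N\}}\right].$$

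*Proof.* Dishonest moves do not affect the true hypothesis $(S,J_1,\dots,J_t)$. Honest moves take weight only from hypotheses that the report refutes. So its gain is never negative.

We claim that on an honest move its expected gain is at least $(\ln m)/(2m)$ times the expected regret. This is clear if no option is good, so let $j=J_t\le m$.

In step 1, a bad choice gives gain $-\ln(1-p_a)\ge m^{-1/2}\ge(\ln m)/(2m)$.

In step 2, write $p_{\ge a}=p_a+\dots+p_{m+1}$. The options below $j$ are bad and $j$ is good. The expected gain therefore telescopes:
$$\frac1m\left(\sum_{a<j}\ln\frac{p_{\ge a}}{p_{\ge a+1}}+\ln\frac{p_{\ge j}}{p_j}\right)=\frac1m\ln\frac1{p_j}\ge\frac{\ln m}{2m}.$$
This proves the claim.

Let $G$ be the total gain of the true hypothesis. Every hypothesis $(U,J_1,\dots,J_T)$ with $U\cap N=S\cap N$ has the same gain. Hence, in every execution,
$$\pi\{U:U\cap N=S\cap N\}\,(m+1)^{-T}e^G\le1.$$
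Take logarithms and expectations. ∎

*Proof of Theorem 2.1(a).* We have $h(h+1)\le e^h$ and $\binom nh\le(en/h)^h$. Thus $\ln(1/\pi(S))\le h\ln(e^2n/h)$. Apply Lemma 5.1, using $\ln(m+1)\le2\ln m$. ∎

*Proof of Theorem 2.1(b).* Apart from the splitting, the true hypothesis loses weight only when a player lies for the first time. This happens at most $f$ times, each with gain $\ln(1-1/m)\ge-2/m$.

Consider an honest move in a round with least good option $j\le m$. If an option with $p_a\ge1/2$ is chosen and is bad, the gain is at least $\ln(1+1/m)\ge1/(4m)$. If all $p_a<1/2$, then by $\ln(1+x)\ge x/(1+x)$ the expected gain is at least
$$\frac{mq_j+1}{2m}\ln\Big(1+\frac1{2mq_j}\Big)\ge\frac{mq_j+1}{2m(2mq_j+1)}\ge\frac1{4m}.$$
The final weight is at most 1, so $\mathbb ER/(4m)\le mT\ln2+2f/m$. ∎

### 5.2 The voting rule and Algorithm C

**Definition 5.1.** On a move of Vote$(K)$, the *debit* of an advisor is 1 if it is silent at a find, and $1/(4Kq_a)$ if it names $a$ at a miss on $a$. Otherwise the debit is 0. Debits lie in $[0,1]$.

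**Lemma 5.2.** *If an advisor takes part in $M$ misses and $X$ finds, its total gain is at least $M/(8K)+X/4$ minus its total debit. Its expected debit on a move is*

- *zero, if it names a good option;*
- *at most $1/K$, if it names a bad option;*
- *at most $g_t/m$, if it is silent and the search is uniform.*

*Proof.* Before rescaling, a miss multiplies the total weight by $1-1/(8K)$, and a find multiplies it by at most $3/4$. Rescaling thus contributes gains of at least $1/(8K)$ and $1/4$, respectively. The advisor's own penalty is at most its debit, since $\ln2\le1$ and $\ln(1-x)\ge-2x$ for $0\le x\le1/2$.

When following, the options with $q_a\ge1/(4K)$ carry at least $1/2-1/4$ of the weight. Each is therefore chosen with probability at most $4q_a$, which gives the bound $1/K$. The other two cases are immediate. ∎

In Algorithm C, let $M_\ell$ and $X_\ell$ count the honest misses and finds at level $\ell<L$. Put $Y_\ell=M_\ell+2K_\ell X_\ell$. Let $P$ count all posts by all players.

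**Lemma 5.3.** *In every execution, $P=O(L^2f+LT)$ and $\sum_{\ell<L}Y_\ell=O(mT+L^3f)$.*

*Proof.* Let $N_\ell$ be the set of players who have a miss or a find at level $\ell$, and let $s_\ell=|S\cap N_\ell|$. Consider the advisors $U$ with $U\cap N_\ell=S\cap N_\ell$. Their total initial weight is at least $\lambda_\ell^{s_\ell}(1-\lambda_\ell)^f$. They all take part in exactly the honest misses and finds at level $\ell$, and they all have the same gain.

These advisors never name a bad option. If they are silent at an honest level-$\ell$ find, then either it is the first such find of the round, or at least $K_\ell$ posts separate it from the previous one. So their total debit is at most $T+P/K_\ell$. Lemma 5.2 gives
$$\frac{M_\ell}{8K_\ell}+\frac{X_\ell}4\le T+\frac P{K_\ell}+s_\ell\ln\frac1{\lambda_\ell}+f\ln\frac1{1-\lambda_\ell}.\tag{1}$$
The left side equals $Y_\ell/(8K_\ell)$. Put $P'=P+224f$. We show by induction that
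$$Y_\ell\le16(K_\ell T+P').\tag2$$

For $\ell=0$ we have $s_0\le M_0+X_0$, so the term $s_0/512$ is at most half the left side of (1). Also $\ln(1/(1-\lambda_0))\le7$. This gives (2).

For $\ell\ge1$, every honest player at level $\ell$ has made $\beta$ finds at level $\ell-1$. Hence $s_\ell\ln m\le X_{\ell-1}/16$. The last term of (1) is at most $2f/m$, and $K_\ell\le32m$. Multiplying (1) by $8K_\ell$ gives
$$Y_\ell\le8(K_\ell T+P')+Y_{\ell-1}/2,$$
which implies (2).

By (2), $X_\ell\le8T+8P'/K_\ell$. So the honest players make at most $8LT+P'/2$ posts. The dishonest players make at most $\beta Lf$. Therefore
$$P'\le2(\beta L+224)f+16LT.$$
This is the first claim. For the second, sum (2), using $\sum_{\ell<L} K_\ell=O(m)$ and $L^2=O(m)$. ∎

*Proof of Theorem 2.1(c).* Regret arises from misses, from searches, and from moves at level $L$. Lemma 5.3 bounds the misses.

Consider an honest search in a round with a good option. If no honest player has yet posted in this round, put $\omega=2m$. Otherwise put $\omega=2H_md$, where $d$ is the depth of the latest honest post. The search succeeds with probability at least $1/\omega$. The stack half of the distribution ensures this when $d\le m$, and the uniform half does so in the other cases.

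The expected number of these searches is therefore at most the expected sum of $\omega$ over the successful ones. Every success is a new honest post. So the depths $d$ at the successes of one round sum to at most the number of posts in that round. The expected regret from searches is thus at most
$$2mT+2H_m\,\mathbb EP=O(mT+L^3f).$$

Finally, at most $X_{L-1}/\beta$ honest players reach level $L$. By Lemma 5.1, their expected regret there is at most
$$\frac{2m}{\ln m}\Big(T\ln(m+1)+\frac{\mathbb EX_{L-1}}{16}+\frac{2f}m\Big).$$
Since $mX_{L-1}\le Y_{L-1}$, this too is $O(mT+L^3f)$. ∎

### 5.3 Algorithm D

We may assume $m\le\min\{h,T\}$, since otherwise $R\le hT\le m(h+T)$. Put $\Lambda=\ln(2nT)$. A voter has at most $e^{2\Lambda}$ advisors.

Let $M_i$ and $X_i$ now count the misses and finds of honest player $i$ while it is a voter. Lemma 5.2, applied to the silent advisor, gives
$$M_i\le m(6X_i+16\Lambda).\tag3$$
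In rounds with a good option, a search succeeds with probability at least $1/m$. So searches cost $i$ at most $m\,\mathbb EX_i$ in expectation. Player $i$ becomes a worker with probability $(m/T)\mathbb EX_i$, and this costs at most $T$. Its regret $R_i$ therefore satisfies
$$\mathbb ER_i\le m(8\,\mathbb EX_i+16\Lambda).\tag4$$

For the analysis, draw in advance each honest player's node, and the geometric number $b_j$ of finds after which it becomes a worker. Call these draws the *lottery*. They are independent of the other coins.

**Definition 5.2.** A *$b$-crew* consists of one honest player $j_v$ for every node $v$, such that $j_v$ has drawn $v$, $b_{j_v}\le b$, and the players at the children of $v$ precede $j_v$.

**Lemma 5.4.** *Condition on a lottery for which the predecessors of honest player $i$ contain a $b$-crew. Then $\mathbb EX_i=O(b+L\Lambda)$.*

*Proof.* Fix such a crew. Let $\tau$ be the first round in which all its members are workers, or $T+1$ if there is none. Whether $t\ge\tau$ is determined before round $t$. Let $j^*$ be a member that is a voter in every round before $\tau$.

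By Lemma 5.2, $X_i/4$ is at most $2\Lambda$ plus the total debit of the advisor $(j^*,j_{\mathrm{root}},\tau)$. We bound this debit in two parts.

*Rounds $t\ge\tau$.* Put
$$Q_v=\sum_{t\ge\tau}\sum_{a\in v}\big(y_t^{j_v,v,\tau}(a)-c_t(a)\big)^2.$$
At a leaf, $Q_v=0$. Let $v$ have children $v',v''$. The function $y\mapsto e^{-(y-c)^2/2}$ is concave on $[0,1]$ for $c\in\{0,1\}$. So a report on which the forecast has squared error $z$ multiplies the total weight of the pairs by at most $e^{-z/2}$.

There are at most $n^2$ pairs. Hence, on the reports of $j_v$, the total squared error of the forecast exceeds that of the pair $(j_{v'},j_{v''})$ by at most $4\ln n$. These reports are truthful, and each concerns a uniform element of $v$ drawn after the forecasts are determined. Taking expectations,
$$\mathbb EQ_v\le\mathbb EQ_{v'}+\mathbb EQ_{v''}+4|v|\ln n.$$
It follows that $\mathbb EQ_{\mathrm{root}}\le4mL\ln n$.

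If the advisor names a bad option in round $t$, that round contributes at least $1/4$ to $Q_{\mathrm{root}}$. If it is silent, the round contributes at least $g_t/4$. By Lemma 5.2, its expected debit in these rounds is at most $(4/m)\mathbb EQ_{\mathrm{root}}\le16L\ln n$.

*Rounds $t<\tau$.* Since $j^*$ depends on the execution, we treat all honest $j<i$ together. Let $V_j$ be the total debit that an advisor of $i$ would receive by copying $j$ in the rounds when both are voters. Let $G_j$ be the sum of $g_t/m$ over the rounds in which $j$ searches as a voter.

By Lemma 5.2, the conditional means of the increments of $V_j$ sum to at most $G_j+M_j/m$. Those of $X_j$ sum to $G_j$. A variable $\xi\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^{\xi-2\mu}\le1$ and $\mathbb Ee^{\mu/2-\xi}\le1$. Applying these inequalities move by move gives
$$\mathbb Ee^{V_j-2G_j-2M_j/m}\le1,\qquad \mathbb Ee^{G_j/2-X_j}\le1.$$
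By Jensen's inequality, the maximum over $j$ of either exponent has expectation at most $\ln n$. Since $X_{j^*}\le b$, inequality (3) now yields
$$\mathbb EV_{j^*}\le\ln n+4(b+\ln n)+2(6b+16\Lambda)=O(b+\Lambda).$$
The debit before round $\tau$ is at most $V_{j^*}$, which completes the proof. ∎

*Proof of Theorem 2.4(a).* Put $\kappa=16(L+1)\Lambda$. The honest players with fewer than $\kappa m$ honest predecessors have total regret $O(\kappa mT)$.

Let honest player $i$ have $r\ge\kappa m$ honest predecessors, and put $b=\lceil\kappa T/r\rceil$. Each of them independently draws a given node and has $b_j\le b$ with probability at least
$$\frac{1-(1-m/T)^b}{2m}\ge\frac\kappa{4r}.$$
Divide them into consecutive groups $0,\dots,L$, each of size at least $r/(2L+2)$. For each node of height $s$, look for such a player in group $s$. This fails for a given node with probability at most $e^{-2\Lambda}$. So a $b$-crew exists except with probability $2me^{-2\Lambda}\le1/T$.

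Since $X_i\le T$, Lemma 5.4 and (4) give $\mathbb ER_i=O(m\kappa T/r+mL\Lambda)$. Summing over $r<h$ gives $O(mL\Lambda(h+T\log n))$. ∎

### 5.4 Algorithm E

*Proof of Theorem 2.4(b).* The *guide* of an honest player is its last honest predecessor, or advisor 0 if there is none. A guide is never deleted. Among all honest moves,

- let $M$ count the bad choices in step 1;
- let $W$ count the uses of step 2 with a non-silent guide;
- let $Z$ count the good choices in step 2 with a silent guide.

On a move of the first kind, the guide gains at least $\eta/m=8\eta^2$. On a move of the second kind, its expected gain is at least $\frac1m\ln\frac{1+\eta}{1+\eta^2}\ge4\eta^2$. On a move of the third kind, it loses at most $\eta^2$. Other moves leave its weight unchanged.

The guide $j$ of player $i$ starts with weight at least $(i-j+1)^{-2}$, and the $h$ numbers $i-j+1$ sum to at most $2n$. By concavity of the logarithm,
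$$\eta^2\,\mathbb E[8M+4W-Z]\le2h\ln(2n/h).$$

List the outcomes of the honest players in one round, preceded by a fictitious "bad". Each move counted by $Z$ is a change from bad to good. Each change from good to bad is counted by $M$ or $W$. So $Z\le T+M+W$, and therefore
$$3\,\mathbb E[M+W]\le T+128m^2h\ln(2n/h).$$
Step 2 succeeds with probability at least $1/m$ whenever a good option exists. Hence $\mathbb ER\le\mathbb E[M+W+mZ]$, and the bound follows. ∎

## 6. THE LOWER BOUND

*Proof of Theorem 2.2.* We give random instances in which every player, honest or not, runs the algorithm faithfully on its own cost sequence. Verifying the coins is then of no help. It suffices to prove the bounds $\Omega(\min\{h,m\}T)$ and $\Omega(\min\{hT,\Psi\})$ separately. We will use the elementary inequality $\Psi\le2f$.

*The cost of searching.* In each round, let one uniformly random option be good for $S$. Let all options be bad for the other players. Fix the past and all coins. Until an honest player succeeds, the record does not depend on which option is good. So with probability at least $1/2$, the first $\min\{h,\lfloor m/2\rfloor\}$ honest players all fail. This gives the first bound.

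*The cost of trust, when $n<4h$.* A player of type $u\in\{1,2\}$ has $u$ as its only good option. Give the first $n'=\min\{f,h\}$ players independent uniform types, and choose the honest type uniformly and independently. Assign the types of the other players so that exactly $h$ players have the honest type.

In round 1, each of the first $n'$ players is honest and fails with probability at least $1/4$. Since $f<3h$, we have $n'\ge f/3=\Omega(\Psi)$.

*The cost of trust, when $n\ge4h$.* Put
$$k_0=\lfloor n/(2h)\rfloor,\qquad \mu=\min\{m,k_0\},\qquad d=\lfloor\log_\mu k_0\rfloor,\qquad k=\mu^d.$$
A type is one of the $k$ vectors $u\in\{1,\dots,\mu\}^d$. Divide the first $T'=\min\{T,d\lfloor\mu/2\rfloor\}$ rounds into at most $d$ phases of at most $\lfloor\mu/2\rfloor$ rounds. In phase $s$, the only good option for type $u$ is $u_s$.

Give the first $n'=\lceil kh/4\rceil$ players independent uniform types. Give the others fixed types, with at least $h$ of each. This is possible because $n\ge2kh$. Choose a type uniformly and independently, and let $S$ consist of the first $h$ players of that type. The execution does not depend on this last choice.

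Consider a player $i\le n'$ and a phase $s$. Fix all coins and all type coordinates except coordinate $s$ of player $i$. Until $i$ succeeds in this phase, the record does not depend on that coordinate. So $i$ fails throughout the phase with probability at least $1/2$.

The expected number of earlier players of $i$'s type is at most $h/4$. By Markov's inequality, $i$ is among the first $h$ players of its type with probability at least $3/4$. Thus, in each of the $T'$ rounds, $i$ is honest and fails with probability at least $1/(4k)$. This gives
$$\mathbb ER\ge\frac{n'T'}{4k}\ge\frac{hT'}{16}.$$

It remains to check that $d\lfloor\mu/2\rfloor=\Omega(\Psi/h)$. Note that $f/h\le4k_0\le k_0^3$.

- If $k_0<m$, then $d\lfloor\mu/2\rfloor\ge k_0/3$, while $\Psi/h\le8k_0$.
- If $k_0\ge m$, then $d\lfloor\mu/2\rfloor\ge(m/6)\log_mk_0$, while $\Psi/h\le3m\log_mk_0$.

In each construction, averaging gives a fixed instance with at least the stated regret. ∎
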